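\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calt}{\mathcal{T}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\calu}{\mathcal{U}}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{nota}[theo]{Notation}
\newtheorem{rema}{Remark}

\begin{document}

\title{Many taxa make the Bayesian star paradox certain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that the Bayesian star paradox, known to occur with positive probability for a few taxa, becomes certain as the number $m$ of taxa grows. For long sequences generated on a star tree, with probability close to one, $m^{1-o(1)}$ false clades have posterior probability close to one, and the posterior on topologies keeps a vanishing fraction of the entropy of the prior. This holds for every reversible substitution model and a wide class of branch length priors.
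\end{abstract}

\maketitle

\section*{Introduction}

Sequences that evolved on a star tree give no reason to prefer one binary tree to another. Their Bayesian analysis may nevertheless support one resolution strongly. This is the \emph{star paradox}, observed by Suzuki, Glazko and Nei~\cite{sgn}, Lewis, Holder and Holsinger~\cite{lhh}, and Yang and Rannala~\cite{yr}. Steel and Matsen~\cite{sm} proved that, for three taxa, the probability of such a misleading answer does not vanish as the sequence length grows. Falconnet~\cite{fal} extended their theorem to a class of irregular priors, called tempered. Limit laws for the posterior were obtained by Yang~\cite{yang} for three taxa and by Susko~\cite{susko08} for four, and Susko~\cite{susko15} considered more taxa and partially resolved trees. Yang and Zhu~\cite{yz} showed that a wrong substitution model can make things worse.

In these works the number of taxa is fixed. When the model is correct, they show that strong support for a false clade has positive probability, but this probability may be very small. One would like to know whether the paradox is an occasional accident or the normal outcome of an analysis. We are not aware of an earlier theorem on a polytomy of growing size, and the answer is not obvious. More taxa provide more candidate clades, but the candidates compete and each has a smaller prior probability.

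Our main result is that the paradox is the normal outcome for a large star, even under the correct model. With probability close to one, a nearly linear number of false clades are strongly supported at the same time. Moreover, the posterior concentrates on $\ee^{o(m\log m)}$ of the $\ee^{(1+o(1))m\log m}$ binary trees on $m$ taxa. The question behind the paradox was whether the posterior becomes uniform. To first order, its relative entropy with respect to the uniform distribution is as large as possible.

Several tools come from the study of random structures. We use planting as in Achlioptas and Coja-Oghlan~\cite{aco}, and we combine a second moment bound with concentration as in Frieze~\cite{frieze}. Our admissibility condition is a Gaussian analogue of the density condition for factors in random graphs~\cite{jkv}. Integration by parts is used in the spirit of Ghirlanda and Guerra~\cite{gg}.

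Section~\ref{s:frame} sets up the model, and Section~\ref{s:main} states and discusses the theorem. Section~\ref{s:gauss} introduces a Gaussian form of the posterior and our main technical result, which describes a tree drawn from it. Section~\ref{s:syn} reduces the theorem to three propositions, proved in Section~\ref{s:proofs}. The Gaussian approximation is justified in Appendix~\ref{a:limit}, and the technical result is proved in Appendix~\ref{a:typ}.

\section{Bayesian framework for unrooted trees on many taxa}\label{s:frame}

Let $\calt$ be the set of unrooted binary trees on the taxa $[m]=\{1,\dots,m\}$, so that $|\calt|=(2m-5)!!\le(2m)^m$. An internal edge splits $[m]$ in two. We call the smaller side its \emph{clade}, with a fixed rule for ties, and identify a tree $T$ with the set of its $m-3$ clades. Two clades of a tree are nested or disjoint. A clade of size two is a \emph{cherry}. The branch lengths of $T$ form a vector $x$, with internal coordinates $x_S$, $S\in T$, and external coordinates $x_i$, $i\in[m]$.

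Sites evolve independently according to a stationary Markov process on a finite set of at least two states. Its rate matrix $Q$ is known, irreducible and reversible, with stationary law $\mu$. Examples are the two-state symmetric, Jukes--Cantor and GTR models. Let $p_{T,x}$ be the law of a site pattern on $(T,x)$.

The data consist of $n$ sites generated on the star tree whose $m$ branches have length $t>0$. Their common law $q$ equals $p_{T,x^0}$ for every $T$, where $x^0_S=0$ and $x^0_i=t$. In particular, every clade is false.

The analysis uses the uniform prior on $\calt$ and a prior on $x$ given $T$ which does not depend on $n$. We write $\Pi_n$ for the posterior distribution on $\calt$. The \emph{support} of a clade $S$ is $\Pi_n(\{T:S\in T\})$.

\section{The star tree paradox for many taxa}\label{s:main}

\subsection{Main result}

\begin{defi}\label{d:prior}
Let $\alpha>0$. The branch length prior has index $\alpha$ if, for each $m$, there is a measure $F$ on $[0,\infty)$ with the following properties.
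\begin{enumerate}
\item For every $\lambda>0$, $F([0,\lambda r])/F([0,r])\to\lambda^\alpha$ as $r\to0$.
\item Near $x^0$, the law of $x$ given $T$ has a density with respect to $\prod_SF(\dd x_S)\prod_i\dd x_i$. This density is continuous at $x^0$, where its value is positive and independent of $T$.
\end{enumerate}
\end{defi}

\begin{theo}\label{t:main}
Fix $Q$, $t>0$ and a prior of index $\alpha>0$. For every $\eps\in(0,1)$ there exists $m_0$ such that, for every $m\ge m_0$ and every large enough $n$, the following hold with probability at least $1-\eps$.
\begin{enumerate}
\item At least $m^{1-\eps}$ cherries have support at least $1-\eps$.
\item Some set of at most $\exp(m(\log m)^{5/6})$ trees has posterior probability at least $1-\eps$.
\item At most $\eps m$ clades have support at least $\eps$.
\end{enumerate}
\end{theo}

Part (3) shows that $m^{1-\eps}$ cannot be replaced by a constant multiple of $m$ in part (1).

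\begin{rema}
As in \cite{sm} and \cite{fal}, the sequence length tends to infinity for a given number of taxa. We give no bound on the length required as a function of $m$, and no numerical value for $m_0$. Unlike these two papers, we do not assume a molecular clock.
\end{rema}

\subsection{Examples and intuitive understanding of Theorem~\ref{t:main}}

Independent exponential branch lengths have index $1$. So does any joint density, common to all trees, which is continuous and positive at $x^0$. Independent gamma lengths of shape $\alpha$ have index $\alpha$. One may also take for $F$ any of the five nondegenerate laws of the internal length given as examples in \cite{fal}. These include a purely atomic law, and the densities $\log(1/r)$ and $4r\log(1/r)$ on $[0,1]$, which are not tempered.

Under the uniform distribution a given pair is a cherry with probability $1/(2m-5)$. Part (1) says that noise alone lifts many pairs from this level to nearly $1$. Part (2) bounds the entropy of $\Pi_n$ by
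\[
m(\log m)^{5/6}+\eps\log|\calt|+\log2 .
\]
Lewis et al.~\cite{info} measure the phylogenetic information in an alignment by the difference between the prior and posterior entropies. For a large star and long sequences, this measure therefore reports almost $100\%$ of the maximal information.

Here is a heuristic for part (1). Each pair $P$ has an asymptotically standard normal score $z_P$, and making $P$ a cherry multiplies the likelihood by about $\ee^{z_P^2/2}$ when $z_P$ is large. A taxon has about $m$ possible partners, so $P$ should prevail once $z_P>\sqrt{2\log m}$. There are $m^{1-o(1)}$ such pairs.

The difficulty is that larger clades fit the noise as well. Moving one taxon changes the scores of many nested clades, and could lose more likelihood than the new cherry gains. We first show, by comparing volumes, that a typical posterior tree has many cherries just below the threshold. An integration by parts then shows that many cherries cross it.

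\section{A Gaussian model for the posterior}\label{s:gauss}

From now on $m$ is large and $L=\log m$. The letters $c$ and $C$ denote positive constants which depend only on $Q$, $t$ and $\alpha$ and may change from line to line. The symbol $\asymp$ means equality up to such factors. \emph{With high probability}, or whp, means with probability tending to $1$ as $m\to\infty$. Inclusions need not be strict.

\begin{nota}
Let $\omega_0$ be the state at the centre of the star at one site, and $\omega_1,\dots,\omega_m$ the states of the taxa. Let $\mathcal H$ be the Euclidean space of functions of $(\omega_0,\dots,\omega_m)$, with scalar product $f\cdot f'=\E(ff')$. With $K=\ee^{tQ}$, set for every nonempty $A\subset[m]$
\[
\psi_A=\sum_bQ(\omega_0,b)\prod_{i\in A}\left(\frac{K(b,\omega_i)}{K(\omega_0,\omega_i)}-1\right).
\]
Let $\sigma_S$ and $\sigma_{\{i\}}$ be the derivatives of $\log p_{T,x}$ at $x^0$ with respect to $x_S$ and $x_i$. They do not depend on the rest of $T$. Let $v_S$ be the component of $\sigma_S$ orthogonal to all the $\sigma_{\{i\}}$. A clade is \emph{giant} if its size exceeds $\sqrt m$.
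\end{nota}

\begin{lemm}\label{l:geo}
There are a constant $\rho>1$ and unit vectors $u_S$, equivariant under permutations of the taxa, such that the following hold with $\tau=\ee^{-c\sqrt m}$.
\begin{enumerate}
\item The $\psi_A$ are orthogonal and $\|\psi_A\|^2=\beta_{|A|}$, where $\beta_k\asymp(\rho-1)^k$ does not depend on $m$. Hence $V_k:=\sum_{j\ge2}\binom kj\beta_j\asymp\rho^k$ for $k\ge2$.
\item If $S$ is not giant, then $\|v_S\|^2\asymp\rho^{|S|}$ and
\[
u_S=V_{|S|}^{-1/2}\sum_{A\subset S,\ |A|\ge2}\psi_A .
\]
\item If $S$ is giant, then $\|v_S\|^2\ge c\rho^{\sqrt m}$, and $u_S\cdot\psi_A=0$ whenever $|A|\le m^{1/3}$.
\item For all $S$ and $S'$, $\bigl\|u_S-v_S/\|v_S\|\bigr\|\le\tau$ and $u_S\cdot u_{S'}\ge-\tau$.
\end{enumerate}
\end{lemm}

We prove this in Appendix~\ref{a:limit}. For clades which are not giant it gives
\begin{equation}\label{e:corr}
0\le u_S\cdot u_{S'}=\frac{V_{|S\cap S'|}}{\sqrt{V_{|S|}V_{|S'|}}}\le C\rho^{-|S\triangle S'|/2}.
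\end{equation}
Consider a family of clades, any two of which are nested or disjoint. At most $j+2$ members $S'$ are nested with a given member $S$ and satisfy $|S\triangle S'|=j$. So, if no member is giant and $y_S\ge0$,
\begin{equation}\label{e:norm}
|y|^2\le\Bigl\|\sum_Sy_Su_S\Bigr\|^2\le C|y|^2,\qquad\text{where }|y|^2=\sum_Sy_S^2 .
\end{equation}
If giant members are allowed, the lower bound holds with $|y|^2/2$, by part (4).

\begin{nota}
Let $\vol$ be the measure $\prod_Sy_S^{\alpha-1}\dd y_S$ on an orthant of any dimension. For $T\in\calt$ and $y\in\R_+^T$, put
\[
X=\sum_{S\in T}y_Su_S,\qquad w(T)=\prod_{S\in T}\|v_S\|^{-\alpha},\qquad \nu(T,\dd y)=w(T)\vol(\dd y).
\]
Set $y_S=0$ for $S\notin T$, and $|y|_1=\sum_Sy_S$. Let $g$ be a standard Gaussian vector of $\mathcal H$, and define
\[
z_S=g\cdot u_S,\qquad H(X)=g\cdot X-\tfrac12\|X\|^2,\qquad Z(g)=\int\ee^{H(X)}\dd\nu,\qquad\Pi=\ee^{H(X)}\nu/Z .
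\]
Write $\langle\cdot\rangle$ for the average under $\Pi$, $\langle\cdot\rangle_T$ for this average given $T$, and $p_S=\Pi(S\in T)$. The symbols $\Prob$ and $\E$ now refer to drawing $g$, and then $(T,y)$ from $\Pi$.
\end{nota}

\begin{prop}\label{p:limit}
For fixed $m$, $\Pi_n$ converges in distribution as $n\to\infty$ to a random probability measure $\Pi_\infty$ on $\calt$. It can be realized as a function of $g$, so that its total variation distance to the law of $T$ under $\Pi$ tends to $0$ in probability as $m\to\infty$.
\end{prop}

This is also proved in Appendix~\ref{a:limit}. We record some elementary properties of $\Pi$. Translating the Gaussian measure gives the \emph{planting identity}: for $\Phi\ge0$,
\begin{equation}\label{e:plant}
\E\bigl[Z(g)\,\Phi(g,T,y)\bigr]=\int\E_g\bigl[\Phi(g+X,T,y)\bigr]\,\dd\nu ,
\end{equation}
where the subscript $g$ indicates that only $g$ is random.

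Let $R$ be the maximum over $T$ of the norm of the projection of $g$ on the span of $(u_S)_{S\in T}$. The chi-square bound $\Prob(R^2\ge r)\le(2m)^m2^{m/2}\ee^{-r/4}$ yields
\begin{equation}\label{e:R}
\E R^2\le CmL,\qquad\Prob(R^2>CmL)\le\ee^{-m}.
\end{equation}
Put $\alpha_m=\alpha(m-3)$. Given $g$, $T$ and the direction of $y$, the variable $r=\|X\|$ has density proportional to $r^{\alpha_m-1}\ee^{zr-r^2/2}$, where $z=g\cdot X/\|X\|\le R$. For Lipschitz $f$ with $f(0)=0$, integration by parts shows that $f(r)(r-z)$ and $f'(r)+(\alpha_m-1)f(r)/r$ have the same mean. Taking $f(r)=r$ and $f(r)=(r-R)^+$ gives
\begin{equation}\label{e:virial}
\bigl\langle\|X\|^2-g\cdot X\bigr\rangle_T=\alpha_m,\qquad\bigl\langle((\|X\|-R)^+)^2\bigr\rangle_T\le\alpha_m .
\end{equation}
Consequently, for a suitable constant $C_0$,
\begin{equation}\label{e:ball}
\langle|y|^2\rangle_T\le C(R^2+m),\qquad\text{and whp}\quad y\in\calb:=\{|y|^2\le C_0mL\}.
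\end{equation}

\begin{nota}
For $2\le k\le\sqrt m$, the \emph{$k$-blocks} of $T$ are the maximal sets of size at most $k$ among its clades and the singletons. They partition $[m]$. If $N_k(T)$ is the number of clades of size greater than $k$, there are $N_k(T)+3$ such blocks.
\end{nota}

Our main technical result, proved in Appendix~\ref{a:typ}, is the following.

\begin{prop}\label{p:typ}
For every $\eta\in(0,1/10)$ there exists $\kappa>0$ such that, whp:
\begin{enumerate}
\item for every $2\le k\le\sqrt m$, the tree $T$ has at most $Cm/k$ $k$-blocks;
\item at most $\eta m$ clades $S$ of $T$ satisfy $y_S\le L^{1/4}$;
\item at least $\kappa m$ cherries $P$ of $T$ satisfy $y_P\ge(1-2\eta)\sqrt{2L}$.
\end{enumerate}
\end{prop}

\section{Synopsis of the proof of Theorem~\ref{t:main}}\label{s:syn}

Fix $\eps\in(0,1)$. We deduce three statements about $\Pi$ from Proposition~\ref{p:typ}.

\begin{prop}\label{p:many}
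Whp, at least $m^{1-\eps}$ pairs $P$ satisfy $p_P\ge1-\eps$.
\end{prop}

\begin{prop}\label{p:cred}
Whp, some set of at most $\exp(mL^{5/6})$ trees has mass at least $1-\eps$ under $\Pi$.
\end{prop}

\begin{prop}\label{p:few}
Whp, at most $\eps m$ clades $S$ satisfy $p_S\ge\eps$.
\end{prop}

Let $\mathcal G_\eps$ be the set of probability measures on $\calt$ which satisfy the three conclusions of Theorem~\ref{t:main}. By these propositions, the law of $T$ under $\Pi$ belongs to $\mathcal G_{\eps/2}$ whp. The measures at total variation distance less than $\eps/2$ from $\mathcal G_{\eps/2}$ form an open subset $\mathcal O$ of $\mathcal G_\eps$. By Proposition~\ref{p:limit},
\[
\liminf_{n\to\infty}\Prob(\Pi_n\in\mathcal G_\eps)\ge\Prob(\Pi_\infty\in\mathcal O),
\]
and the right side tends to $1$ as $m\to\infty$. The theorem follows.

\section{Proofs of Propositions~\ref{p:many}, \ref{p:cred} and~\ref{p:few}}\label{s:proofs}

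\subsection{Proof of Proposition~\ref{p:many}}

The letter $P$ always denotes a pair of taxa. The vectors $u_P$ are orthonormal. We first show that a tree can fully fit a large score $z_P$ only by making $P$ a cherry.

\begin{lemm}\label{l:fit}
There are a constant $\theta_0<1$ and a function $\Xi\ge0$ of $g$, with $\E\,\Xi\le C$, such that the following holds with $a_0=\theta_0\sqrt{2L}$. For every $T$ and every $P$ with $z_P\ge a_0$,
\[
|\langle X\cdot u_P\rangle_T-z_P|\le\Xi\quad\text{if }P\in T,\qquad
\langle X\cdot u_P\rangle_T\le a_0+\Xi\quad\text{if }P\notin T.
\]
Moreover, $\langle(y_P-z_P^+)^+\rangle_T\le C$ for every cherry $P$ of $T$.
\end{lemm}

\begin{proof}
If $Y>0$ has density proportional to $y^{\alpha-1}\ee^{-(y-h)^2/2}$, then $\E|Y-h^+|\le C$ uniformly in $h\in\R$. For $h\le2$ this follows from $\E Y^2=h\E Y+\alpha$. For $h\ge2$, the normalizing integral is at least $ch^{\alpha-1}$, and the same integral with an extra factor $|y-h|$ is at most $Ch^{\alpha-1}$.

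Given $g$, $T$ and the other coordinates, $y_S$ has such a density, with
\[
h_S=z_S-\sum_{S'\ne S}y_{S'}\,u_S\cdot u_{S'} .
\]
Hence $\zeta_S=|y_S-h_S^+|$ satisfies $\langle\zeta_S\rangle_T\le C$ for $S\in T$.

Let $S_1\subset\dots\subset S_J$ be the clades of $T$ which strictly contain $P$ and are not giant. Put $\ell_r=(\beta_2/V_{|S_r|})^{1/2}$ and $d_r=\sum_{j\ge r}\ell_jy_{S_j}$, with $d_{J+1}=0$. Then $X\cdot u_P=y_P+d_1$ and $\sum_r\ell_r\le C$. Since $u_{S_r}\cdot u_{S_j}=\ell_j/\ell_r$ for $j>r$, we have $h_{S_r}\le z_{S_r}-d_{r+1}/\ell_r+\tau|y|_1$. Therefore
\begin{equation}\label{e:rec}
d_r\le\max(d_{r+1},\ell_rz_{S_r})+\ell_r(\zeta_{S_r}+\tau|y|_1).
\end{equation}
For $k\ge3$ one has $V_k\ge k(\beta_2+\beta_3/3)$. Take $\theta_0=(1+\beta_3/(3\beta_2))^{-1/2}$. Then $\ell_rz_{S_r}\le a_0+\Xi_0$, where
\[
\Xi_0=\sum_{3\le|S|\le\sqrt m}\bigl(z_S-\sqrt{2|S|L}\bigr)^+,\qquad\E\,\Xi_0\le\sum_k\binom mkm^{-k}\le\ee .
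\]
Iterating \eqref{e:rec} and using \eqref{e:ball} gives $\langle(d_1-a_0)^+\rangle_T\le\Xi_0+C(1+R/m)$. The right side has bounded mean by \eqref{e:R}, which settles the case $P\notin T$.

If $P\in T$, then $h_P=z_P-d_1$. Thus $|X\cdot u_P-\max(z_P,d_1)|=\zeta_P$ and $y_P\le z_P^++\zeta_P$. The remaining assertions follow.
\end{proof}

Let $\partial_P$ be the derivative with respect to $g$ in the direction $u_P$. For $P\in T$ with $z_P\ge a_0$, Lemma~\ref{l:fit} gives
\begin{equation}\label{e:der}
\partial_P\log\Pi(T)=\langle X\cdot u_P\rangle_T-\langle X\cdot u_P\rangle\ge(1-p_P)(z_P-a_0)-2\Xi .
\end{equation}

Fix $\gamma\in(0,1/2)$ and put
\[
\theta=1-\gamma,\qquad\eta=\min\{\eps\gamma/12,\,(1-\theta_0)/8\},\qquad a_1=(1-4\eta)\sqrt{2L}.
\]
Then $a_1-a_0\ge c\sqrt L$, with $c$ independent of $\gamma$. We give weights $\varpi_P$ to the cherries of $T$ by setting
\[
\phi(z)=\bigl(\ee^{\theta z^2/2}-\ee^{\theta a_1^2/2}\bigr)\1\{z\ge a_1\},\qquad
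\Sigma=Lm^{2\theta}+\sum_{P\in T}\phi(z_P),\qquad\varpi_P=\frac{\phi(z_P)}{\Sigma}.
\]
Their sum is at most $1$. Since $\phi'(z)\ge\theta z\phi(z)$, we have $\partial_P\varpi_P\ge\theta z_P\varpi_P(1-\varpi_P)$.

For fixed $T$, the function $f=\Pi(T)\varpi_P$ of $g$ is bounded and locally Lipschitz, and its derivative grows at most linearly. So $\E\,\partial_Pf=\E(z_Pf)$. Summing over $T$ and its cherries, we obtain
\[
\E\sum_{P\in T}\varpi_P\,\partial_P\log\Pi(T)
=\E\sum_{P\in T}(z_P\varpi_P-\partial_P\varpi_P)
\le\E\Bigl[z^*\bigl(\gamma+\max_{P\in T}\varpi_P\bigr)\Bigr],
\]
where $z^*$ is the maximum of $z_P^+$ over all pairs. Union bounds show that $\E(z^*-2\sqrt L)^+\le1$ and that $z^*\le2\sqrt L$ whp. On the latter event every $\varpi_P$ is at most $1/L$. The right side is therefore at most $(2\gamma+o(1))\sqrt L$. With \eqref{e:der}, this gives
\begin{equation}\label{e:key}
\E\sum_{P\in T}\varpi_P(1-p_P)\le C\gamma+o(1).
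\end{equation}

By the last assertion of Lemma~\ref{l:fit}, the mean number of cherries with $y_P>z_P^++\eta\sqrt{2L}$ is $o(m)$. So Proposition~\ref{p:typ}(3) shows that, whp, at least $\kappa m/2$ cherries of $T$ have $z_P\ge(1-3\eta)\sqrt{2L}$. Then $\Sigma\ge m^{1+\theta-6\eta}$. Because $\gamma>6\eta$, the term $Lm^{2\theta}$ is negligible in $\Sigma$, and $\sum_P\varpi_P\ge3/4$.

Let $\mathcal S=\{P:p_P\ge1-\eps\}$. By \eqref{e:key} and Markov's inequality, with probability at least $1-C\gamma/\eps-o(1)$ the cherries outside $\mathcal S$ have total weight at most $1/4$, and hence
\[
\sum_{P\in\mathcal S}\phi(z_P)\ge\Sigma/2\ge m^{1+\theta-6\eta}/2 .
\]
On the other hand, $\E\bigl(\ee^{z_P^2/2}\1\{0\le z_P\le2\sqrt L\}\bigr)\le\sqrt L$. Thus whp the sum of $\phi(z_P)^{1/\theta}$ over all pairs is at most $m^2L$, and H\"older's inequality gives
\[
\sum_{P\in\mathcal S}\phi(z_P)\le|\mathcal S|^\gamma(m^2L)^\theta .
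\]
Together these bounds yield $|\mathcal S|\ge m^{1-6\eta/\gamma}(2L)^{-1/\gamma}\ge m^{1-\eps}$. We have shown that
\[
\limsup_{m\to\infty}\Prob(|\mathcal S|<m^{1-\eps})\le C\gamma/\eps ,
\]
and $\gamma$ is arbitrary. \qed

\subsection{Proof of Proposition~\ref{p:cred}}

We construct from $g$ a short list of sets, and show that most of a posterior tree is assembled from this list. Let $\delta=L^{-1/5}$. We consider only sets $S$ with $L^2\le|S|\le\exp(L^{2/3})$. Put
\[
r_S=\delta\sqrt{|S|L},\qquad a_S(g)=u_S\cdot\langle X\rangle .
\]
Thus $a_S$ is the derivative of the convex function $\log Z$ in the direction $u_S$. Call $S$ \emph{visible} if $a_S(g+r_Su_S)>1/r_S$, and \emph{invisible} otherwise.

\begin{lemm}\label{l:vis}
Whp, for every $k$, at most $m^{2\delta k}$ sets of size $k$ are visible.
\end{lemm}

\begin{proof}
By \eqref{e:corr} and Lemma~\ref{l:geo}(3), $u_S\cdot u_{S'}\le m^{-3}$ unless $|S\triangle S'|\le CL$. Let $\bar p_S$ be the mass under $\Pi$ of the trees having a clade this close to $S$. Then $\sum_S\bar p_S\le m^{CL}$. Outside an event of probability $\ee^{-m}$, \eqref{e:R} and \eqref{e:ball} give $\langle|y|_1^2\rangle\le Cm^2L$, so that
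\[
a_S(g)\le C\bigl(m^{-3}+\bar p_S^{1/2}\bigr)m\sqrt L .
\]
In that case $a_S(g)>1/r_S$ forces $\bar p_S\ge m^{-5}$, which holds for at most $m^{CL}$ sets. By symmetry, for $|S|=k$, the probability $b$ that $a_S(g)>1/r_S$ is at most $2m^{CL}/\binom mk$. By translation and H\"older's inequality,
\[
\Prob(S\text{ is visible})=\E\bigl[\1\{a_S(g)>1/r_S\}\,\ee^{r_Sz_S-r_S^2/2}\bigr]\le b^{1-\delta}\ee^{r_S^2/(2\delta)} .
\]
The mean number of visible sets of size $k$ is thus at most $2m^{CL+3\delta k/2}$. This is at most $m^{2\delta k-2}$, since $\delta k\ge L^{9/5}$. Markov's inequality and a sum over $k$ finish the proof.
\end{proof}

\begin{lemm}\label{l:invis}
The sum of the sizes of the invisible clades of $T$ has mean at most $Cm/\delta^2$.
\end{lemm}

\begin{proof}
If $S$ is invisible for $g$, convexity gives $Z(g+ru_S)\le\ee Z(g)$ for $0\le r\le r_S$. By \eqref{e:plant},
\[
\Prob(S\in T,\ S\text{ invisible},\ y_S\le r_S/2)
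=\int_{S\in T,\ y_S\le r_S/2}\E_g\frac{\1\{S\text{ invisible for }g+X\}}{Z(g+X)}\,\dd\nu .
\]
If $X'$ is obtained by changing $y_S$ to any value in $[r_S/2,r_S]$, the integrand is at most $\ee\,\E_g[1/Z(g+X')]$. The volume of this interval is $2^\alpha-1$ times that of $[0,r_S/2]$. By \eqref{e:plant} again, the probability above is at most $C\,\Prob(y_S\ge r_S/2)$. Hence
\[
|S|\,\Prob(S\in T,\ S\text{ invisible})\le C|S|\,\E(y_S^2)/r_S^2=C\,\E(y_S^2)/(\delta^2L).
\]
Sum over $S$ and use $\E|y|^2\le CmL$.
\end{proof}

The ranges of sizes $(L^{j+1},L^{j+2}]$, for $1\le j\le\lceil\delta^{-3}\rceil$, are disjoint and lie below $\exp(L^{2/3})$. By Lemma~\ref{l:invis}, in one of them, say $(k/L,k]$, the invisible clades have mean total size at most $C\delta m$. By Proposition~\ref{p:typ}(1), whp $T$ has at most $Cm/k$ $k$-blocks, and then those of size at most $k/L$ contain at most $Cm/L$ taxa. So whp all but $2\delta m\log L$ taxa lie in visible $k$-blocks.

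Let $\mathcal C(g)$ be the set of trees with these two properties. Then $\Pi(\mathcal C(g))\to1$ in probability. We count its elements on the event of Lemma~\ref{l:vis}. There are at most $4^m$ ways to list the sizes of the blocks and to say which are visible. The visible blocks can be chosen in at most $m^{2\delta m}$ ways, and the others in at most $m^{2\delta m\log L}$ ways. There are at most $(2k)^m$ choices for the rooted trees inside the blocks, and at most $(2m)^{Cm/k}$ for the tree joining them. Therefore
\[
\log|\mathcal C(g)|\le CmL^{4/5}\log L\le mL^{5/6}.
\]
This proves Proposition~\ref{p:cred}. \qed

\subsection{Proof of Proposition~\ref{p:few}}

Gaussian integration by parts gives
\[
\E\,g\cdot\langle X\rangle=\E\langle\|X\|^2\rangle-\E\|\langle X\rangle\|^2 .
\]
With \eqref{e:virial}, this yields $\E\|\langle X\rangle\|^2=\alpha_m$, a form of Watanabe's formula for the Bayes generalization error~\cite{wat}. By Lemma~\ref{l:geo}(4),
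\[
\E\sum_S\langle y_S\rangle^2\le\alpha_m+\tau\,\E|y|_1^2\le Cm .
\]
If $p_S\ge\eps$, then either $\langle y_S\rangle\ge\eps L^{1/4}/2$, or $\Pi(S\in T,\ y_S\le L^{1/4})\ge\eps/2$. The mean number of clades of the first kind is at most $Cm/(\eps^2\sqrt L)$. The mean number of the second kind is $o(m)$, by Proposition~\ref{p:typ}(2) with $\eta$ arbitrarily small. \qed

\appendix

\section{Proofs of Lemma~\ref{l:geo} and Proposition~\ref{p:limit}}\label{a:limit}

\subsection{Proof of Lemma~\ref{l:geo}}

Given $\omega_0$, the factors in the definition of $\psi_A$ are independent and centred. Hence the $\psi_A$ are orthogonal, and
\[
\beta_k=\sum_a\mu(a)\sum_{b,b'\ne a}Q(a,b)Q(a,b')\,G_a(b,b')^k ,
\]
where $G_a$ is the Gram matrix in $L^2(K(a,\cdot))$ of the functions $K(b,\cdot)/K(a,\cdot)-1$, $b\ne a$. The matrix $K$ is invertible, so $G_a$ is positive definite. By the Schur product theorem, the entrywise powers of the associated correlation matrix have their eigenvalues bounded below by its least eigenvalue. Their eigenvalues are bounded above by the number of states. Thus
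\[
\beta_k\asymp\sum_{a\ne b}\mu(a)Q(a,b)^2G_a(b,b)^k ,
\]
which proves (1) with $\rho=1+\max\{G_a(b,b):Q(a,b)>0\}$.

For a clade or a singleton $S$, differentiating the likelihood gives
\[
\sigma_S=\E(\tilde\sigma_S\mid\omega_1,\dots,\omega_m),\qquad
\tilde\sigma_S=\sum_bQ(\omega_0,b)\prod_{i\in S}\frac{K(b,\omega_i)}{K(\omega_0,\omega_i)}=\sum_{\emptyset\ne A\subset S}\psi_A .
\]
The rows of $K$ are distinct, so $\omega_0$ can be estimated from any $m/2$ taxa with error probability at most $\ee^{-cm}$. Since $|\tilde\sigma_S|\le C^{|S|}$, we get $\|\sigma_S-\tilde\sigma_S\|\le\ee^{-cm}$ for $|S|\le\sqrt m$. In particular the Gram matrix of the $\sigma_{\{i\}}$ is $\beta_1I+O(\ee^{-cm})$. It follows that, if $S$ is not giant, $v_S$ is within $\ee^{-cm}$ of $\sum_{A\subset S,|A|\ge2}\psi_A$. Defining $u_S$ by the formula in (2), we obtain (2), and also (4) for such clades.

Let $S$ be giant, and choose $S_0\subset S$ of size $\lfloor\sqrt m\rfloor$. Let $f$ be $\tilde\sigma_{S_0}$ with $\omega_0$ replaced by its estimate from the taxa outside $S$. Then $\|f-\tilde\sigma_{S_0}\|\le\ee^{-cm}$. Integrating out the taxa of $S\setminus S_0$ gives
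\[
\sigma_S\cdot f=\tilde\sigma_S\cdot f=\tilde\sigma_{S_0}\cdot f .
\]
By the Cauchy--Schwarz inequality, $\|\sigma_S\|^2\ge c\rho^{\sqrt m}$.

Every score is centred and bounded below by $\min_aQ(a,a)$. Hence, for all $S$, $S'$ and $f'$,
\[
\sigma_S\cdot\sigma_{S'}\ge-C,\qquad|\sigma_S\cdot f'|\le C\sup|f'| .
\]
The second inequality gives $\|\sigma_S-v_S\|\le C\sqrt m$. Thus $v_S\cdot v_{S'}\ge-Cm$ for all clades, and $\|v_S\|^2\ge c\rho^{\sqrt m}$ for giant ones. It also shows that the projection of $v_S$ on the span of the $\psi_A$ with $|A|\le m^{1/3}$ has norm at most $(Cm)^{m^{1/3}}$. For giant $S$, define $u_S$ by subtracting this projection from $v_S$ and normalizing. Parts (3) and (4) follow. \qed

\subsection{Proof of Proposition~\ref{p:limit}}

The first assertion is a Laplace approximation of the kind used in \cite{yang,susko08,susko15}. Fix $m$ and $T$. Let $N$ be the vector of pattern counts and $G_n=(N-nq)/\sqrt n$. By the central limit theorem and Skorokhod's representation, we may assume that $G_n$ converges almost surely, and that $\sum_\omega G_n(\omega)f(\omega)\to g\cdot f$ for every centred function $f$ of the pattern.

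Let $f_0$ be an eigenvector of $Q$ with eigenvalue $-\lambda<0$, normalized in $L^2(\mu)$. Under $p_{T,x}$, the mean of $f_0(\omega_i)f_0(\omega_j)$ is $\ee^{-\lambda d_{ij}}$, where $d_{ij}$ is the length of the path from $i$ to $j$. The branch lengths are linear functions of the $d_{ij}$. Hence the Euclidean distance $D(x)$ between $\sqrt{p_{T,x}}$ and $\sqrt q$ is at least $c_m\min(1,|x-x^0|)$. Using $\log r\le2(\sqrt r-1)$, the log-likelihood ratio $\ell_n$ of $p_{T,x}$ to $q$ satisfies
\begin{equation}\label{e:dom}
\ell_n(x)\le-nD(x)^2+C_m|G_n|\sqrt n\,D(x)\le C_m|G_n|^2-c_mn\min(1,|x-x^0|^2),
\end{equation}
where $c_m$ and $C_m$ may depend on $m$. With $\sigma_h=\sum_Sh_S\sigma_S+\sum_ih_i\sigma_{\{i\}}$, Taylor's formula gives $\ell_n(x^0+h/\sqrt n)\to H(\sigma_h)$ locally uniformly in $h$.

Multiply the prior law of $h$ by $n^{m/2}F([0,n^{-1/2}])^{3-m}$. By Definition~\ref{d:prior}, the resulting measure converges vaguely to a multiple of $\prod_Sh_S^{\alpha-1}\dd h$, with a positive coefficient independent of $T$. We have $F([0,2r])\le2^{\alpha+1}F([0,r])$ for small $r$. So the measure of a ball of radius $r\ge1$ is bounded by a polynomial in $r$, uniformly in $n$. By \eqref{e:dom}, the rescaled marginal likelihood of $T$ converges to the same multiple of $\int\ee^{H(\sigma_h)}\prod_Sh_S^{\alpha-1}\dd h$.

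Integrating over the $h_i\in\R$ replaces each $\sigma_S$ by $v_S$ and produces a factor independent of $T$. Now substitute $y_S=h_S\|v_S\|$. The limit $\Pi_\infty$ is then the law of $T$ under the measure $\Pi^0$, defined like $\Pi$ with $u_S^0=v_S/\|v_S\|$ in place of $u_S$.

Finally let $m\to\infty$. The proof of \eqref{e:ball} applies to $\Pi^0$, so both measures give $\{|y|\le m\}$ a mass tending to $1$ in probability. There are at most $2^m$ clades, so whp $|g\cdot(u_S-u_S^0)|\le2\tau\sqrt m$ for all of them. The two exponents then differ by $o(1)$ uniformly on $\{|y|\le m\}$. This proves the second assertion. \qed

\section{Proof of Proposition~\ref{p:typ}}\label{a:typ}

We bound $Z$ from below by the volume of an explicit set of lengths, up to a factor $\ee^{o(m)}$. The proposition then reduces to comparisons of volumes. We use Gaussian concentration: an $M$-Lipschitz function of $g$ exceeds its mean by $r$ with probability at most $\ee^{-r^2/(2M^2)}$. We also use the bound
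\begin{equation}\label{e:vol}
\vol\{y\in\R_+^d:|y|^2\le r\}\le\int\ee^{d-d|y|^2/r}\vol(\dd y)\le(Cr/d)^{\alpha d/2}.
\end{equation}

\subsection{Balanced trees and admissible lengths}

Let $w_*=\max_Tw(T)$.

\begin{lemm}\label{l:shape}
For $2\le k\le\sqrt m$, one has $N_k(T)\le C\bigl(m+\log(w_*/w(T))\bigr)/k$.
\end{lemm}

\begin{proof}
We may assume that $k$ exceeds a large constant and that $N_k(T)\ge1$. The edges whose clades have size greater than $k$ form a subtree $T'$, to whose vertices the $k$-blocks are attached. Call a block thin if its size is at most $k/4$. At most $4m/k$ blocks are not thin, and every leaf of $T'$ carries one of them. The tree $T'$ has fewer vertices of degree three than leaves. So all but $24m/k$ of its edges join two vertices of degree two which carry thin blocks.

These edges form paths, so we can select at least half of them with no common vertices. At each selected edge, perform the nearest neighbour interchange which makes the two thin blocks sisters. This replaces one clade of size greater than $k$ by a clade of size at most $k/2$, and keeps all the others. By Lemma~\ref{l:geo}, it multiplies $w$ by at least $\ee^{ck}$. Hence $ck(N_k(T)-24m/k)\le2\log(w_*/w(T))$.
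\end{proof}

\begin{nota}
Let $s=\lfloor L^{1/10}\rfloor$ and $\delta=L^{-1/5}$. A clade is \emph{small} if its size is at most $s$. For $U\subset[m]$, let $X_U$ be the projection of $X$ on the span of the $\psi_A$ with $A\subset U$ and $|A|\ge2$. A nonnegative vector $y$ indexed by the small clades of $T$ is \emph{admissible} if $X=\sum_Sy_Su_S$ satisfies
\[
\|X_U\|^2\le2(|U|-1)L
\]
for every nonempty $U$ contained in an $s$-block. Let $\cala_T$ be the set of admissible vectors. Call $T$ \emph{balanced} if $w(T)\ge\ee^{-C_1m}w_*$, where the constant $C_1$ is chosen below, and put
\[
W=\sum_{T\text{ balanced}}w(T)\vol(\cala_T).
\]
\end{nota}

The set $\cala_T$ is a product over the $s$-blocks, and $|y|^2\le\|X\|^2\le2mL$ on it. It contains a cube $\{\max_Sy_S\le c\sqrt L\}$. To see this, write
\[
X_U=\sum_{S:\,|S\cap U|\ge2}y_S\,(V_{|S\cap U|}/V_{|S|})^{1/2}\,u_{S\cap U}.
\]
At most $|U|-1$ different sets $S\cap U$ occur, and they are nested or disjoint. The clades with a given intersection form a chain, so their total coefficient is at most $C\max_Sy_S$. Now apply \eqref{e:norm}.

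A balanced tree has $N_s(T)=O(m/s)$ by Lemma~\ref{l:shape}. Therefore, for large $m$,
\begin{equation}\label{e:volA}
\vol(\cala_T)\ge c^mL^{\alpha m/2}\qquad\text{for balanced }T,
\end{equation}
with $c$ independent of $C_1$. A tree of weight $w_*$ has at most $2^m$ automorphisms, hence at least $m!/2^m\ge c^m|\calt|$ distinct relabellings. By \eqref{e:vol} and \eqref{e:volA},
\begin{equation}\label{e:W}
W\ge c^m|\calt|\,w_*L^{\alpha m/2},\qquad|\calt|\,w_*\vol(\calb)\le\ee^{C_2m}W,
\end{equation}
with $c$ and $C_2$ independent of $C_1$. We take $C_1=C_2+1$.

\subsection{A lower bound on $Z$}

\begin{lemm}\label{l:lower}
Whp, $Z\ge\ee^{-o(m)}W$.
\end{lemm}

\begin{proof}
Fix $T$ and $y\in(1-\delta)\cala_T$, and let $X$ be the associated vector. Let $\Lambda$ be the average of $\ee^{H(\pi X)}$ over all permutations $\pi$ of the taxa. We first show that
\begin{equation}\label{e:orbit}
\E\log\Lambda\ge-Cm/\sqrt L .
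\end{equation}
Let $\Omega_\pi$ be the event that
\[
g\cdot\pi(X_U)\le\|X_U\|^2+\delta(|U|-1)L/2
\]
for every nonempty $U$ contained in an $s$-block. Let $\tilde\Lambda$ be the average of $\ee^{H(\pi X)}\1_{\Omega_\pi}$. After translation of $g$ by $\pi X$, each inequality fails with probability at most $\ee^{-\delta^2L/16}$, and different blocks are independent. Hence
\[
\E\tilde\Lambda\ge\bigl(1-2^s\ee^{-\delta^2L/16}\bigr)^m\ge\ee^{-m/L^2}.
\]

For the second moment, let $\calu$ be the partition formed by the nonempty sets $B\cap\pi B'$, where $B$ and $B'$ are $s$-blocks. Write $X=\sum_{U\in\calu}X_U+X'$. This decomposition is orthogonal, and $X'$ is orthogonal to $\pi X$. On $\Omega_{\mathrm{id}}$ we have $H(X_U)\le(1-\delta/2)(|U|-1)L$. Thus
\[
\E\bigl[\ee^{H(X)}\1_{\Omega_{\mathrm{id}}}\,\ee^{H(\pi X)}\bigr]\le m^{(1-\delta/2)(m-|\calu|)}\,\E\,\ee^{H(X'+\pi X)}=m^{(1-\delta/2)(m-|\calu|)} .
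\]
Take $\pi$ uniform and reveal $\pi(1),\pi(2),\dots$ in turn. The number $m-|\calu|$ counts the indices $i$ for which some $j<i$ in the block of $i$ has $\pi(j)$ in the block of $\pi(i)$. Given the past, this has probability at most $s^2/(m-i+1)$. By symmetry,
\[
\E\tilde\Lambda^2\le\prod_{j=1}^m\bigl(1+s^2m^{1-\delta/2}/j\bigr)\le\ee^{m/L^2}.
\]
The Paley--Zygmund inequality now gives $\Prob(\Lambda\ge\frac12\ee^{-m/L^2})\ge\frac14\ee^{-3m/L^2}$. Since $\log\Lambda$ is $\sqrt{2mL}$-Lipschitz, concentration yields \eqref{e:orbit}.

Consider
\[
Z'=\sum_{T\text{ balanced}}w(T)\int_{(1-\delta)\cala_T}\ee^{H(X)}\vol(\dd y).
\]
By symmetry, $\ee^{H(X)}$ may be replaced by $\Lambda$ in this formula. Jensen's inequality and \eqref{e:orbit} give $\E\log Z'\ge\log W-o(m)$. The function $\log Z'$ is also $\sqrt{2mL}$-Lipschitz, so $Z'\ge\ee^{-o(m)}W$ whp.

Finally, let the clades which are not small have any lengths in $[0,1/L]$. There are at most $Cm/s$ of them, so this box has volume at least $\ee^{-o(m)}$. At most $C\sqrt m$ of them are giant. By \eqref{e:norm} and the triangle inequality, $X$ moves by at most $C\sqrt m/L$. By \eqref{e:R}, whp $H(X)$ then changes by at most $Cm/\sqrt L$, uniformly. Hence $Z\ge\ee^{-o(m)}Z'$ whp.
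\end{proof}

Combining this lemma with \eqref{e:plant}, \eqref{e:ball} and Markov's inequality gives the following rule. For an event $\mathcal E$ and a fixed $b>0$,
\begin{equation}\label{e:rule}
\int_{y\in\calb}\Prob_g\bigl((g+X,T,y)\in\mathcal E\bigr)\,\dd\nu\le\ee^{-bm}W
\quad\Longrightarrow\quad\Prob(\mathcal E)\to0 .
\end{equation}
By \eqref{e:W} and the choice of $C_1$, the tree $T$ is balanced whp. With Lemma~\ref{l:shape}, this proves part (1) of Proposition~\ref{p:typ}.

By \eqref{e:vol}, the points of $\calb$ with at least $\eta m$ coordinates in $[0,L^{1/4}]$ have volume at most $C^mL^{\alpha m/2-\alpha\eta m/4}$. So \eqref{e:W} and \eqref{e:rule} prove part (2). Part (3) needs two more lemmas.

\subsection{Posterior lengths are nearly admissible}

For $y\in\R_+^T$, let $X^s=\sum_{S\text{ small}}y_Su_S$. Call an $s$-block \emph{bad} if it contains a nonempty set $U$ with $\|X^s_U\|^2>2(1+\delta)^2(|U|-1)L$.

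\begin{lemm}\label{l:bad}
Whp, the bad blocks contain at most $m/s$ taxa.
\end{lemm}

\begin{proof}
Put $\Delta=\sqrt{m\log L}$. For a partition $\calu$ which refines the $s$-blocks, let $r=m-|\calu|$ and $Y=\sum_{U\in\calu}X^s_U$. The vector $Y$ lies in the span of the $u_{S\cap U}$, with $S\in T$ small, $U\in\calu$ and $|S\cap U|\ge2$. This space has dimension at most $m$, and is determined by $\calu$ and a rooted binary tree on each part. As $T$ and $\calu$ vary with $r$ fixed, at most $2^mm^r(2s)^m$ spaces arise. The norm of the projection of $g$ on one of them is $1$-Lipschitz with mean at most $\sqrt m$. By a union bound, whp, for all $T$, $y$ and $\calu$,
\[
g\cdot Y\le\bigl(\sqrt{2rL}+\Delta\bigr)\|Y\| .
\]

On the other hand, $X\cdot Y\ge\|Y\|^2$ by Lemma~\ref{l:geo}. For given $(T,y)$ there are at most $s^m$ partitions $\calu$. The probability that $(g+X)\cdot Y<(\|Y\|-\Delta)\|Y\|$ for one of them is therefore at most $s^m\ee^{-\Delta^2/2}\le L^{-2m/5}$. By \eqref{e:W} and \eqref{e:rule}, whp $g\cdot Y\ge(\|Y\|-\Delta)\|Y\|$ for every $\calu$.

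It follows that whp $\|Y\|\le\sqrt{2rL}+2\Delta$ for every $\calu$, and so
\[
\sum_{U\in\calu}\bigl(\|X^s_U\|^2-2(|U|-1)L\bigr)\le Cm\sqrt{L\log L}.
\]
Let $\calu$ consist of one violating set in each bad block, and of singletons. Each bad block contributes at least $4\delta L$ to the left side. The bad blocks thus contain at most $CmL^{-1/5}\sqrt{\log L}\le m/s$ taxa.
\end{proof}

\subsection{Most admissible vectors have many long cherries}

Fix $\eta\in(0,1/10)$ and call a cherry $P$ \emph{long} if $y_P\ge(1-2\eta)\sqrt{2L}$.

\begin{lemm}\label{l:surg}
There exists $\kappa>0$ such that, for large $m$ and every balanced $T$, the points of $\cala_T$ with at most $\kappa m$ long cherries have volume at most $2\ee^{-\kappa m}\vol(\cala_T)$.
\end{lemm}

\begin{proof}
We choose constants in the following order: $d_0$ large, $k$ large, $\eta'$ small, $\kappa$ small. Call the $k$-blocks \emph{cells}. For large $m$, each cell lies in an $s$-block. Given $y\in\cala_T$, call a cell $D$ \emph{rich} if $\sum_{S\subset D}y_S^2\ge2d_0L$. By admissibility, a rich cell has more than $d_0$ taxa.

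\emph{Step 1: there are usually many rich cells.} Suppose that fewer than $m/(4k)$ cells are rich. Since $N_k(T)\le Cm/k$, the other cells contain at least $m/2$ clades, and the sum of $y_S^2$ over these clades is at most $Cd_0Lm/k$. Sum over the possible sets of rich cells, and apply \eqref{e:vol} to these coordinates and to the remaining ones. Such vectors $y$ have volume at most
\[
C^m(d_0/k)^{\alpha m/4}L^{\alpha m/2}.
\]
By \eqref{e:volA}, this is at most $\ee^{-m}\vol(\cala_T)$ when $k/d_0$ is large.

\emph{Step 2: a rich cell can be given a long cherry.} Let $D$ be a rich cell of size $d$, and let $P\subset D$ be a cherry of $T$ chosen independently of $y$. Replace the coordinates $y_S$, $S\subset D$, by any values such that
\begin{equation}\label{e:box}
(1-2\eta)\sqrt{2L}\le y_P\le(1-\eta)\sqrt{2L},\qquad0\le y_S\le\eta'\sqrt L\quad(S\ne P).
\end{equation}
We claim that the new vector is admissible. Only the constraints with $|U\cap D|\ge2$ are affected.

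Let $X^0$ be obtained from $X$ by setting these coordinates to zero. Fix $U_0=U\setminus D$, and let $a=|U\cap D|$ vary from $0$ to $d$. Every remaining clade which meets $D$ contains $D$. So if $|A|\ge2$ and $A$ meets $D$, the coefficient of $\psi_A$ in $X^0$ depends only on $A_0=A\setminus D$. Call it $\xi(A_0)$. Then $\|X^0_U\|^2=f(a)$, where
\[
f(a)=f(0)+\sum_{A_0\subset U_0}\xi(A_0)^2\sum_{j\ge\max(1,\,2-|A_0|)}\binom aj\beta_{|A_0|+j}.
\]
The function $f$ is convex on the integers. By Lemma~\ref{l:geo}(1),
\[
f(2)-f(0)\le\lambda\,(f(d)-f(0)),\qquad\text{with }\lambda=C\rho^{-d}<1 .
\]
The slack $h(a)=2(|U_0|+a-1)L-f(a)$ is concave, and $h(0)\ge-2L$. The original vector was admissible and $D$ was rich, so $h(d)\ge2d_0L$. In particular $f(d)-f(0)\le h(0)+2dL$, whence
\[
h(2)\ge h(0)+4L-\lambda\,(h(0)+2dL)\ge2L(1-\lambda d).
\]
If $d_0$ is large, concavity gives $h(a)\ge2L(1-\eta/2)$ for $2\le a\le d$.

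All the pairs in $D$ have the same coefficient in $X^0$, and $\|X^0_D\|^2\le2(d-1)L$. Hence $X^0\cdot u_P\le2\sqrt{L/d_0}$. Let $Y=\sum_{S\subset D}y_Su_S$ be built from the values \eqref{e:box}. All coefficients are nonnegative, so
\[
\|(X^0+Y)_U\|^2-f(a)\le2X^0_D\cdot Y+\|Y\|^2\le2L(1-\eta)^2+6L/\sqrt{d_0}+C_k\eta'L,
\]
where $C_k$ depends on $k$. For large $d_0$ and small $\eta'$ this is at most $2L(1-\eta/2)\le h(a)$, which proves the claim. The other rich cells remain rich, so the operation can be repeated.

\emph{Step 3: counting.} Let $M=\lceil m/(4k)\rceil$ and $r=\lceil\kappa m\rceil$. Let $\mathcal P$ be the set of admissible vectors with at least $M$ rich cells and at most $\kappa m$ long cherries. For a set $I$ of $r$ cells, let $\mathcal P_I$ be the part of $\mathcal P$ on which they are all rich. Let $\mathcal Q_I\subset\cala_T$ be the set of all vectors obtained from $\mathcal P_I$ by applying Step 2 to every cell of $I$.

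Admissible coordinates inside a cell lie in $[0,\sqrt{2kL}]$. The box \eqref{e:box} fills at least a fraction $c_1$ of the volume of this cube, where $c_1>0$ does not depend on $m$ or $\kappa$. Thus $\vol(\mathcal Q_I)\ge c_1^r\vol(\mathcal P_I)$.

Each point of $\mathcal P$ lies in at least $\binom Mr$ of the sets $\mathcal P_I$. A point of $\mathcal Q_I$ has at most $2r$ long cherries, and every cell of $I$ contains one of them. So each point lies in at most $4^r$ of the sets $\mathcal Q_I$. Summing over $I$ gives
\[
\vol(\mathcal P)\le\Bigl(\frac{4r}{c_1M}\Bigr)^r\vol(\cala_T)\le\ee^{-\kappa m}\vol(\cala_T)
\]
when $\kappa$ is small. Together with Step 1, this proves the lemma.
\end{proof}

We can now prove part (3) of Proposition~\ref{p:typ}. Let $\mathcal E$ be the set of $(T,y)$ such that $T$ is balanced, $y\in\calb$, the bad blocks contain at most $m/s$ taxa, and fewer than $\kappa m$ cherries are long. The first three conditions hold whp, so it suffices to show that $\Prob(\mathcal E)\to0$.

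Fix $T$, and let $J$ be the set of clades which are not small or which lie in a bad block. On $\mathcal E$ we have $|J|\le Cm/s$, so there are $\ee^{o(m)}$ possibilities for $J$. For each of them, the coordinates in $J$ range over a set of volume at most $\ee^{o(m)}$, by \eqref{e:vol}. Divide the other coordinates by $1+\delta$, and complete them by arbitrary values in $[0,1]$ on the small clades of $J$. The result is admissible and has fewer than $\kappa m$ long cherries. These operations change volumes by factors $\ee^{o(m)}$. Lemma~\ref{l:surg} therefore gives
\[
\nu(\mathcal E)\le\ee^{-\kappa m+o(m)}\,W ,
\]
and \eqref{e:rule} shows that $\Prob(\mathcal E)\to0$. \qed

\end{document}
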